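\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Mpoisson}{\mathcal{M}_{Poisson}}
\newcommand{\Mwor}{\mathcal{M}_{WOR}}

\title{A Short Proof that Subsampled Mechanisms\\ Can Lose Their Worst-case Datasets under Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the question of whether one pair of datasets determines the privacy guarantees of a composed subsampled mechanism. Lebeda, Regehr, Kamath, and Steinke showed that such a pair can exist for one iteration and cease to exist under composition.

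We give a short proof of their result from the definitions. It consists of one inequality and the fact that a derivative vanishes at a maximum. It uses no amplification or composition theorem and computes no divergence of the composed mechanism. The original proof treats two iterations at sampling rate $1/2$. Ours treats every number of iterations $k \geq 2$ and every sampling rate with a single mechanism.
\end{abstract}

\section{Introduction}

Many differentially private algorithms run the same mechanism repeatedly on random batches of the data. To account for the total privacy loss, it is tempting to find the neighbouring datasets that are easiest to distinguish in one iteration and then to analyze all iterations on that pair alone.

Lebeda, Regehr, Kamath, and Steinke~\cite{LRKS24} showed that this is unsound. Their Proposition~11 states that some subsampled mechanism has a worst-case pair of datasets under the add/remove relation, although no pair is worst-case for its $k$-fold composition for all $k>1$. This can mean that each pair fails for some $k$, which is what their proof establishes, or that each pair fails for every $k>1$. We prove the second and stronger statement.

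The idea is as follows. At a worst-case pair, the likelihood ratio of any output with nonnegative privacy loss must be stationary when we move the differing record. Outputs with negative loss escape this constraint in one iteration. Under composition they can be appended to outputs with large positive loss, and then they are constrained too. So it is enough to take a mechanism whose output distribution is never stationary.

The paper contains two proofs, which can be read independently.
\begin{itemize}
\item In Section~\ref{sec:dominating}, we derive the dominating datasets of the subsampled Gaussian and Laplace mechanisms (Proposition~9 of~\cite{LRKS24}) directly from a standard coupling. This is the result behind the comparison of sampling schemes in that paper.
\item In Section~\ref{sec:main}, we give our main contribution, the new proof that worst-case datasets can disappear under composition.
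\end{itemize}

\section{Preliminaries}

We use the setting of~\cite{LRKS24}. A dataset is a finite list of records in $[-1,1]$, and $D+x$ denotes $D$ with the record $x$ appended. The ordered pairs $(D,D+x)$ form the add relation $\sim_A$, the pairs $(D+x,D)$ form the remove relation $\sim_R$, and $\sim_{A/R}$ is their union. None of our mechanisms depends on the order of the records. We write $\M(D)$ for the output distribution of $\M$ on $D$, and $\M^k$ for $k$ independent iterations of $\M$.

\begin{definition}[Hockey-stick Divergence]
For distributions $P,Q$ and $\alpha \geq 0$, let
\[
H_\alpha(P\|Q) := \sup_E \big(P(E)-\alpha Q(E)\big).
\]
An event $E$ that attains the supremum is called optimal.
\end{definition}

The outputs whose likelihood ratio $P(y)/Q(y)$ exceeds $\alpha$ form an optimal event. An output whose ratio equals $\alpha$ contributes zero, so we are free to include or omit it.

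\begin{definition}[Privacy Curves]
The privacy curve of $\M$ under a relation $\sim$ is
\[
\delta_\M(\varepsilon) := \sup_{D\sim D'} H_{e^\varepsilon}(\M(D)\|\M(D')).
\]
A pair $D \sim D'$ realizes the curve, or is worst-case, if it attains this supremum for every $\varepsilon\geq 0$. It is dominating if it does so for every $\varepsilon \in \R$.
\end{definition}

Thus $\delta_\M(\varepsilon)$ is the least $\delta$ for which $\M$ is $(\varepsilon,\delta)$-differentially private.

\begin{definition}[Subsampling]
For $1\leq b<n$, the mechanism $\Mwor$ takes a dataset of size $n-1$ or $n$ and runs $\M$ on $b$ records drawn uniformly without replacement. Its sampling rate is $\gamma:=b/n$. For $0<\gamma\leq 1$, the mechanism $\Mpoisson$ takes a dataset of any size, keeps each record independently with probability $\gamma$, and runs $\M$ on the records kept.
\end{definition}

\section{Related Work}

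Zhu, Dong, and Wang~\cite{ZDW22} introduced dominating pairs. They observed that the maximizing datasets can depend on $\varepsilon$, and that negative values of $\varepsilon$ matter for composition. Both observations underlie~\cite{LRKS24} and the present work.

The only earlier proof of Proposition~11 that we know is the one in~\cite{LRKS24}. It subsamples randomized response~\cite{War65} to obtain $P=\mathrm{Bern}(1/4)$ and $Q=\mathrm{Bern}(1/2)$, and it relies on three results of~\cite{ZDW22}. Their Theorems~10 and~11, on composition and subsampling, reduce the problem to the two orderings of $P$ and $Q$. Their Proposition~30 shows that $(Q,P)$ is the worse ordering for one iteration. A calculation of four divergences then shows that the two curves cross for $k=2$.

That example does not work for every $k$. For $k=4$ and $\alpha\geq1$ we have
\begin{align*}
256\,H_\alpha(P^4\|Q^4) &= \max\{189-80\alpha,\ 81-16\alpha,\ 0\}\\
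&\leq \max\{176-67\alpha,\ 80-13\alpha,\ 0\} \leq 256\,H_\alpha(Q^4\|P^4),
\end{align*}
where the last step uses the events ``at least two ones'' and ``at least three ones''. So the pair that is worst-case for one iteration is worst-case again for four.

Our differentiation step is the elementary observation behind envelope theorems (see, e.g., \cite{MS02}), combined with the freedom to break ties in a Neyman--Pearson test. A worst case that moves continuously with $\varepsilon$ also occurs in the work of Dong, Durfee, and Rogers~\cite{DDR19} on the class of bounded-range mechanisms. Our mechanism is a smooth form of randomized response, and its formula is that of a noisy trine measurement in quantum information. Section~\ref{sec:dominating} uses familiar tools: couplings of batches~\cite{BBG18,SSKG24} and monotone likelihood ratios for log-concave noise~\cite{DRS19}. Neither of our two proofs invokes a result from these papers.

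\section{Dominating Datasets for Gaussian and Laplace Noise}
\label{sec:dominating}

We begin with the well-behaved case of noisy sums, with add and remove treated separately.

\begin{proposition}[Proposition 9 of \cite{LRKS24}]
\label{prop:dominating}
Let $\M$ return the sum of its records plus centered Gaussian or Laplace noise $Z$. Let $D_0=(0,\dots,0)$ for $\Mpoisson$, and let $D_0$ consist of $n-1$ copies of $-1$ for $\Mwor$. In each case $(D_0,D_0+1)$ is dominating under $\sim_A$ and $(D_0+1,D_0)$ is dominating under $\sim_R$.
\end{proposition}

\begin{proof}
Given $D$ and $x$, draw a batch from $D$, call its sum $S$, and toss an independent coin $\xi\sim\mathrm{Bern}(\gamma)$. If $\xi=1$, insert $x$ into the batch (Poisson) or overwrite a uniformly random member with $x$ (WOR). The result is a correctly distributed batch from $D+x$. Its sum is $S+\xi\Delta$, where $(S,\Delta)$ is independent of $\xi$ and $|\Delta|\leq c$, with $c=1$ for Poisson and $c=2$ for WOR.

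Let $F_d$ be the distribution of $Z+\xi d$. Conditioned on $(S,\Delta)$, the outputs on $D$ and $D+x$ have distributions $F_0$ and $F_{|\Delta|}$, up to a common translation and reflection. The stated datasets have constant $S$ and $\Delta=c$. Since $P(E)-\alpha Q(E)$ is the average of its conditional values, it remains to show that $d=c$ maximizes both $H_\alpha(F_d\|F_0)$ and $H_\alpha(F_0\|F_d)$ over $d\in[0,c]$.

The density $f$ of $Z$ is log-concave, so the likelihood ratio $1-\gamma+\gamma f(y-d)/f(y)$ is nondecreasing in $y$. Hence a right half-line is optimal for the first divergence and a left half-line for the second, allowing $\emptyset$ and $\R$. Raising $d$ to $c$ can only increase the mass of a right half-line and decrease that of a left one.
\end{proof}

Up to translation and scaling, the WOR pair with noise $2Z$ is the Poisson pair with noise $Z$. This is the factor of two in noise used in Section~6 of~\cite{LRKS24}.

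\section{No Worst-case Pair of Datasets after Two or More Iterations}
\label{sec:main}

We now prove Proposition~11 of~\cite{LRKS24} in its stronger reading.

\begin{theorem}
\label{thm:main}
There is a mechanism $\M$ with the following property. Let $\A$ be $\Mwor$ with any $1\leq b<n$, or $\Mpoisson$ with any $0<\gamma\leq1$. Under $\sim_{A/R}$, some pair of datasets realizes the privacy curve of $\A$, but for each $k\geq2$ no pair realizes the privacy curve of $\A^k$.
\end{theorem}

\textbf{The mechanism\quad}
The mechanism $\M$ selects a uniformly random record $x$ from its batch, taking $x=1$ if the batch is empty. It outputs $y\in\Y:=\{-\frac23,0,\frac23\}$ with probability
\[
\mu_x(y):=\frac{2+\cos(\pi(x-y))}{6}\in\Big[\frac16,\frac12\Big].
\]
The three cosines sum to zero, so $\mu_x$ is a distribution. It has period $2$ in $x$, so we may read records modulo $2$.

The distribution $\A(D)$ is a mixture of distributions $\mu_x$. The weights depend only on the size of $D$, and every record has positive weight. Put $\theta:=1/n$ for WOR and $\theta:=\gamma$ for Poisson. Conditioning on whether the new record is selected (WOR) or enters the batch (Poisson) gives
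\begin{equation}
\label{eq:mixture}
\A(D+x)=(1-\theta)\A(D)+\theta\nu,
\end{equation}
where $\nu$, like $\A(D)$, gives each output a probability in $[\frac16,\frac12]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One iteration.}
Let $P,Q$ be the output distributions of $\A$ on two neighbours, in either order, and put $\rho:=1+2\theta$. By~\eqref{eq:mixture}, $P$ and $Q$ differ by at most $\theta/3$ on each output. The same holds on each event, since a nontrivial event is a single output or its complement. So for nonempty $E$ and $\alpha\geq1$,
\begin{equation}
\label{eq:one-step}
P(E)-\alpha Q(E)\ \leq\ \frac{\theta}{3}-(\alpha-1)Q(E)\ \leq\ \frac{\rho-\alpha}{6}.
\end{equation}
Let $D_*$ consist of $n-1$ ones (WOR) or be empty (Poisson). The pair $(D_*+0,D_*)$ has $P(0)=\rho/6$ and $Q(0)=1/6$. It attains equality in~\eqref{eq:one-step} at $E=\{0\}$ for every $\alpha \geq 1$, so it realizes the privacy curve of $\A$. Taking $\alpha=\rho$ in~\eqref{eq:one-step}, in both orders, also shows that all likelihood ratios between neighbours lie in $[1/\rho,\rho]$.

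\emph{Two or more iterations.}
Suppose that some pair, with single-iteration distributions $P,Q$, realizes the privacy curve of $\A^k$. Since $(D_*+0,D_*)$ reaches the likelihood ratio $\rho^k$, we have $H_\alpha(P^k\|Q^k)>0$ whenever $1\leq\alpha<\rho^k$. Hence $P(y)/Q(y)=\rho$ for some $y$. For any $z\in\Y$, the output $s:=(y,\dots,y,z)$ then has likelihood ratio
\[
\alpha:=P^k(s)/Q^k(s)\geq\rho^{k-2}\geq1.
\]

Move the record in which the two datasets differ from $x$ to $x+t$. This gives neighbours with distributions $P_t,Q_t$. One of these does not depend on $t$, and the other has the form $R_t=R_0+\lambda(\mu_{x+t}-\mu_x)$ with $\lambda>0$. If $E$ is optimal for $H_\alpha(P^k\|Q^k)$, then
\[
P_t^k(E)-\alpha Q_t^k(E)\leq\delta_{\A^k}(\ln\alpha)\quad\text{for all $t \in \R$, with equality at $t=0$}.
\]
So the left side has derivative zero at $t=0$. Because $s$ has ratio exactly $\alpha$, this applies to both $E\cup\{s\}$ and $E\setminus\{s\}$. Subtracting gives
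\begin{equation}
\label{eq:stationary}
\frac{d}{dt}\Big|_{t=0}R_t(y)^{k-1}R_t(z)=0\qquad\text{for every }z\in\Y.
\end{equation}
All factors are positive. The case $z=y$ shows that $R_t(y)$ is stationary at $t=0$, and then~\eqref{eq:stationary} shows that every $R_t(z)$ is. This means that $\sin(\pi(x-z))=0$ for all $z\in\Y$. But $x$ and $x-\frac23$ cannot both be integers.
\end{proof}

\textbf{Other conventions\quad}
The model of~\cite{LRKS24} also lets a record hold a separate value for each iteration. The theorem holds there too. A worst-case pair must still reach the ratio $\rho^k$, so each iteration $i$ has an output $y_i$ of ratio $\rho$. Take $s=(y_1,\dots,y_{k-1},z)$ and move only the last value of the differing record. The first $k-1$ factors in~\eqref{eq:stationary} become positive constants, and the contradiction is the same.

One may also let $\Mwor$ accept datasets of every size at least $b$. In that case run the proof with $n=b+1$. Larger datasets satisfy~\eqref{eq:mixture} with a smaller coefficient in place of $\theta$, so~\eqref{eq:one-step} still holds for them.

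\section{Discussion}

We have shown that worst-case datasets can be lost at every number of iterations $k\geq2$, for a reason that is visible in a first derivative.

In the examples of~\cite{LRKS24}, the failure comes from a crossing of the add and remove curves. Our example has a different cause. The pair $(D_*+0,D_*)$ is a remove pair, and moving a record preserves that relation, so the same proof gives Theorem~\ref{thm:main} under $\sim_R$ alone. Treating the two directions separately therefore does not by itself make a worst-case pair safe to compose. An accountant should start from a pair that also dominates for negative $\varepsilon$, such as those in Proposition~\ref{prop:dominating}.

Our argument needs the differing record to be movable in both directions. For noisy sums the worst-case record is an endpoint of $[-1,1]$. The argument therefore does not address Conjecture~12 of~\cite{LRKS24}, which compares the add and remove curves of the composed subsampled Gaussian mechanism.

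\end{document}
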